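# The Support of the Capacity-Achieving Input for the Amplitude-Constrained Poisson Channel: Asymptotic Size and Locations, Uniformly in the Dark Current

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal input of the discrete-time Poisson channel with amplitude constraint $A$ and dark current $\lambda$ has finitely many mass points. Their number is known to leading order when $\lambda$ is fixed and $A\to\infty$. We describe the support uniformly in $\lambda\ge0$, assuming only that $D=\sqrt{A+\lambda}-\sqrt\lambda$ exceeds an absolute constant. With $c_*=(3/(16\pi^2))^{1/3}$, the number of points is
$$\tfrac32c_*D^{4/3}+2c_*^2D^{2/3}+c_*\big(\beta_-(\lambda)+\beta_+(A+\lambda)\big)D^{1/3}+\tfrac19\log D+O(1),$$
where $\beta_\pm$ are bounded functions of one variable. Away from the endpoints and from one short central interval, we also locate each point to within a vanishing fraction of the local spacing, in terms of two bounded offsets per endpoint, and we find its probability. The offsets are not computed, and the implied constants are not effective.

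## I. Introduction

An input $x\ge 0$ to the Poisson channel with dark current $\lambda\ge0$ produces a count $Y$ with law
$$P_{Y|X}(y|x)=\frac{(x+\lambda)^ye^{-(x+\lambda)}}{y!},\qquad y\in\mathbb N_0 .$$
Under an amplitude constraint, the capacity is $\mathcal C=\max_{0\le X\le A}I(X;Y)$. We ask how many mass points the maximizer $P_{X^\star}$ has and where they lie, when both $A$ and $\lambda$ are allowed to vary.

### A. Background

Shamai [1], adapting Smith's method for Gaussian noise [2], proved that $P_{X^\star}$ is unique and has a finite number $N$ of mass points. Both $0$ and $A$ are among them [3]. For $\lambda=0$, Dytso, Barletta and Shamai [4] placed $N$ between the orders $\sqrt A$ and $A\log^2A$. Our starting point is the theorem of Barletta, Dytso and Shamai [5]. It lowers the upper bound to order $A$ for fixed $\lambda\ge 0$, and shows that interior support points satisfy
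$$e^{-\sqrt{2(\log(A+\lambda)-1)}}\le x+\lambda\le A+\lambda-1.\tag{1}$$

For Gaussian noise, Abbott and Machta [6] predicted that the support size grows like the $4/3$ power of the amplitude. Firdaus, Barletta and Dytso [7] proved a lower bound of this order. Fan, Zou, Gao and Wang [8], and independently Li [9], found the leading constant. A second term, also for Gaussian noise, is obtained in [10].

The closest result for the Poisson channel is due to Fan, Zou, Gao, Chen and Wang [11]. For each fixed $\lambda$ they prove $N\sim\frac32c_*A^{2/3}$, together with the limiting density of the points and mean-square limits for their spacings and masses. That law has no error term, and it does not cover a dark current that grows with $A$.

We obtain an expansion that is uniform in $\lambda$, and estimates for individual points. Several ingredients come from earlier work:

- The normalization of the input, and the exponential flatness of the output relative to a reference, appear in [7]–[9], [11].
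- The digamma reference is that of Cheraghchi and Ribeiro [12].
- Band-limited test functions are used to bound gaps in [8].
- A half-period phase shift is the mechanism behind Li's proof [9].

Our main tool is a functional equation for local limits of the optimality condition. The leading-order laws of [8] and [11] are used once, to choose among its solutions.

### B. Organization

Section II rewrites the optimality conditions and collects a priori estimates. Section III states the theorem, Section IV proves it, and Section V concludes. Three lemmas are proved in the appendices.

## II. Preliminaries

### A. Notation

We use the coordinate $s=2\sqrt{x+\lambda}$. The input interval becomes $[a,b]=[2\sqrt\lambda,2\sqrt{A+\lambda}]$, of length $L=2D$. The *depth* of $s$ is $d(s)=\min(s-a,b-s)$. Throughout, $L$ exceeds an absolute constant. The positive constants $c,C$ may change from line to line and never depend on $A$ or $\lambda$.

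Write $f^*(z)=\overline{f(\bar z)}$ and $t_y=2\sqrt y$. For complex $z$ put
$$p(y|z)=\frac{e^{-z^2/4}(z^2/4)^y}{y!},\qquad \mathbb E_zf=\sum_yp(y|z)f(y).$$
Then
$$|p(y|z)|=e^{(\operatorname{Im}z)^2/2}\,p(y\,|\,|z|).\tag{2}$$

### B. KKT Conditions

Let $\mu$ be the law of $2\sqrt{X^\star+\lambda}$ multiplied by $\sqrt{2\pi e}\,e^{\mathcal C}$. It has masses $\mu_j$ at the points $a=s_1<\dots<s_N=b$. Put $q(y)=\int p(y|s)\mu(ds)$ and
$$u(s)=\mathcal C-D_{\rm KL}\big(p(\cdot|s)\,\|\,P_{Y^\star}\big)=\mathbb E_s\log\frac{q}{p(\cdot|s)}-\log\sqrt{2\pi e}.$$
The Karush–Kuhn–Tucker (KKT) conditions [1] are necessary and sufficient for optimality, and read
$$u\ge0\ \text{ on }[a,b],\qquad u(s_j)=0\ \text{ for all }j.\tag{3}$$
In particular, each interior atom is a zero of $u$ of order at least two.

### C. A Gaussian Representation

Let $\psi$ be the digamma function, $E_m(r)=\int_1^\infty e^{-rt}t^{-m}dt$, and $K(z)=e^{-z^2/4}/\sqrt{4\pi}$. Define
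$$q_0(y)=\frac{\sqrt{2\pi e}\;e^{y\psi(y+1)-1-y}}{y!},\qquad \bar q(y)=\frac{\Gamma(y+\frac12)}{y!},\qquad \varepsilon=\frac q{q_0}-1 .$$

**Lemma 1.** We have $q_0\asymp\bar q\asymp t_{y+1}-t_y$ and
$$c\,e^{-C(1+|s-t_y|)^4}\le p(y|s)/q_0(y)\le Ce^{-(s-t_y)^2/4},\tag{4}$$
the upper bound for $s\ge0$ and the lower bound for $s\ge1$.

Moreover, $q_0=\int_0^\infty p(\cdot|s)\rho(s)\,ds$ for a real function $\rho$ that is integrable near $0$, analytic in $|\arg z|<\pi/4$, and equal to $1+O(|z|^{-2})$ as $z\to\infty$ in $|\arg z|\le\pi/8$.

Let $\nu$ be the sum of $\mu-\rho\,ds$ and its reflection about $0$, and let $v=K*\nu$. For a fixed $h\in L^1\cap L^\infty(0,\infty)$,
$$v(z)=\mathbb E_z\big[(q-q_0)/\bar q\big],\tag{5}$$
$$\mathbb E_z\varepsilon=v(z)+\int_0^\infty h(\tau)e^{-(1-e^{-\tau})z^2/4}\,v(ze^{-\tau/2})\,d\tau,\tag{6}$$
$$u(z)=\mathbb E_z\log(1+\varepsilon)-E_2(z^2/4)\qquad(|\arg z|<\pi/4).\tag{7}$$

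*Proof.* See Appendix A. ∎

### D. A Priori Estimates

**Lemma 2.**

(a) Every unit interval has $\mu$-mass at most $C$. For an absolute $R_0$, $\mu([s-R_0,s+R_0])\ge c$ for all $s\in[a,b]$. Also
$$\varepsilon\le C,\qquad |\log(1+\varepsilon(y))|\le C(1+\operatorname{dist}(t_y,[a,b]))^4,\qquad |v(z)|\le Ce^{(\operatorname{Im}z)^2/4}.$$

(b) $|v(s)|\le Cd(s)^{-1/4}$ on $(a,b)$.

(c) Let tildes refer to a larger input interval that shares an endpoint with $[a,b]$. Suppose that $|\varepsilon(y)|+|\tilde\varepsilon(y)|\le Ce^{-cL^{2/3}}$ whenever $d(t_y)\ge L/4$. Then $|u-\tilde u|+|v-\tilde v|\le C'e^{-c'L^{2/3}}$ at all points of $[a,b]$ whose distance from the common endpoint is between $\sqrt L$ and $L/4$.

(d) Fix $L$ and let $a\to a_\infty\in[0,\infty]$. After translation by $-a$, the measure $\mu$ converges weakly, and $u,v$ converge uniformly on $[0,L]$. If $a_\infty<\infty$, the limits belong to the Poisson problem with $a=a_\infty$. If $a_\infty=\infty$, the limit $\mu_\infty$ is a multiple of the optimal input on $[0,L]$ for unit Gaussian noise, and $v_\infty=K*\mu_\infty-1$. In that case $u_\infty$ and $v_\infty$ are symmetric about $L/2$.

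*Proof.* See Appendix B. ∎

### E. The Known Leading-Order Law

We use the following consequence of [11, Thm. 1.9] at Shannon order and of [8, Thm. 1.2].

**Lemma 3.** Consider either the Poisson channel with $\lambda\ge0$ fixed, in the coordinate $s$, or the unit-noise Gaussian channel. Let the input interval have length $L\to\infty$, and fix $0<\eta<1/4$. The number of optimal mass points at distance between $\eta L$ and $2\eta L$ from a given endpoint is $(1+o(1))\int_{\eta L}^{2\eta L}c_*t^{1/3}dt$.

## III. Main Result and Discussion

Define
$$n(t)=\tfrac34c_*t^{4/3}+c_*^2t^{2/3}+\tfrac1{18}\log t,\qquad c_*=\Big(\frac3{16\pi^2}\Big)^{1/3}.$$
Let $0=x_1<\dots<x_N=A$ be the support of $P_{X^\star}$. Put $d_j=d(s_j)$ and $\epsilon_j=\exp(-c(D-d_j)/D^{1/3})$.

**Theorem 1.** There are absolute constants $D_0,c,C>0$ and bounded functions $\beta_-,\beta_+$ on $[0,\infty)$, with a common limit at infinity, such that the following holds whenever $A>0$, $\lambda\ge0$ and $D\ge D_0$. We abbreviate $\beta_-=\beta_-(\lambda)$ and $\beta_+=\beta_+(A+\lambda)$. All implied constants are absolute.

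(i) *(Locations.)* The extreme interior points satisfy
$$x_2\asymp1+\sqrt\lambda,\qquad A-x_{N-1}\asymp\sqrt{A+\lambda}.\tag{8}$$
Only $O(1)$ points have $d_j<C$. There are numbers $\alpha_\pm=O(1)$, depending on $(A,\lambda)$, such that every other point satisfies
$$\begin{aligned} j&=n(d_j+\beta_-)+\alpha_-+O(d_j^{-2/3}+\epsilon_j)&&\text{if }s_j\le a+D,\\ N+1-j&=n(d_j+\beta_+)+\alpha_++O(d_j^{-2/3}+\epsilon_j)&&\text{if }s_j\ge a+D.\end{aligned}\tag{9}$$

(ii) *(Number of points.)*
$$N=\tfrac32c_*D^{4/3}+2c_*^2D^{2/3}+c_*(\beta_-+\beta_+)D^{1/3}+\tfrac19\log D+O(1).\tag{10}$$

(iii) *(Probabilities.)* If $C\le d_j\le D-CD^{1/3}$, then
$$P_{X^\star}(x_j)=\frac{e^{-\mathcal C}}{\sqrt{2\pi e}}\cdot\frac{1+O(d_j^{-2}+D^{-2/3}\epsilon_j)}{n'(d_j+\beta_\pm)},$$
with $\beta_-$ in the left half of the interval and $\beta_+$ in the right half.

In particular, both bounds on $N$ in [5] can be replaced by the explicit estimate
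$$\Big|N-\tfrac32c_*D^{4/3}-2c_*^2D^{2/3}\Big|\le CD^{1/3}\qquad(D\ge D_0,\ \lambda\ge0).$$
For fixed $\lambda$, this adds a second term and an error bound to the law of [11]. It also applies when the dark current is comparable to the signal or dominates it. For example, if $\lambda/A\to\infty$ and $A^2/\lambda\to\infty$, then $N\sim\frac32c_*(A^2/4\lambda)^{2/3}$, whereas the upper bound of [5] is of order $\lambda$.

Equation (8) replaces (1) by the true order of both endpoint gaps. Equation (9) places a point to within a vanishing fraction of the local spacing once $d_j$ and $(D-d_j)/D^{1/3}$ are large.

We do not evaluate $\beta_\pm$, and we prove no rate for their convergence. For fixed $\lambda$, replacing $\beta_+$ by its limit therefore costs $o(D^{1/3})$ in (10). Because the proof uses compactness, it gives no numerical value for $D_0$.

## IV. Proofs

### A. Distance to the Endpoints

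The upper bounds in (8) follow from the lower mass bound in Lemma 2(a).

For the lower bounds, let $\vartheta(y)=\mathbb E[X^\star+\lambda\mid Y=y]$. This function is nondecreasing and takes values in $[\lambda,A+\lambda]$. At an interior atom $s$, with $r=s^2/4$, the equation $u'(s)=0$ reads $\log r=\mathbb E_s\log\vartheta$ [5, Lemma 2].

Suppose that $s\le a+1$. By (4), there is an absolute $R$ such that $|t_Y-a|\le R$ with probability at least $1/2$. For such counts, (4) and Lemma 2(a) give the set $[a+1,b]$ posterior probability at least $c$. Hence $\vartheta\ge\lambda+c(1+a)$ for these counts.

If $a\ge R$, it follows that $\log(r/\lambda)\ge c/a$. If $a<R$, then $y=0$ is one of these counts, so $r\ge\vartheta(0)\ge\lambda+c$. In both cases $r-\lambda\ge c(1+a)$. The same argument for $s\ge b-1$ gives $\log(r/(A+\lambda))\le-c/b$. This proves (8).

### B. Local Limits

For $\operatorname{Im}z>0$ define
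$$g(z)=\frac1{2\pi i}\int\frac{e^{-(t-z)^2/4}}{t-z}\,\nu(dt)=\frac1{\sqrt\pi}\int_0^\infty e^{-\omega^2}v(z-2i\omega)\,d\omega.\tag{11}$$
The two expressions agree because
$$e^{-\omega^2}v(z-2i\omega)=\int K(z-t)e^{i\omega(z-t)}\nu(dt).\tag{12}$$
By the Plemelj formula and reflection, $g$ continues meromorphically across the positive axis, with
$$g+g^*=-\rho.\tag{13}$$
Its poles there are the atoms, and $g(z)\sim\mu_j/(2\pi i(s_j-z))$ near $s_j$.

On the part of the axis where $\rho>0$, define a real-analytic phase $\theta$ by $e^{i\theta}=-g/g^*$. Then
$$\theta(s)\in2\pi\mathbb Z\iff s\text{ is an atom},\qquad\theta'(s_j)=2\pi\rho(s_j)/\mu_j>0.\tag{14}$$
Thus $\theta$ increases by exactly $2\pi$ from one atom to the next.

Call a pair $(s_0,k)$ *admissible* if, for a fixed constant $C_0$,
$$k^3\le C_0\,d(s_0),\qquad |v(s)|\le C_0\,e^{-k^2+C_0|s-s_0|/k}\quad(s\in\mathbb R).$$
We consider such pairs with $k$ large. Write $z=s_0+k\zeta$ and $\xi=\operatorname{Re}\zeta$. The notation $f\lesssim F$ means $|f|\le Ce^{C|\xi|}F$.

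**Lemma 4.** For an admissible pair and $|\operatorname{Im}z|\le2k$,
$$v(z)\lesssim e^{-k^2+k|\operatorname{Im}z|},\qquad\text{and}\qquad\varepsilon(y)\lesssim e^{-k^2/2}\ \text{ at }z=t_y.\tag{15}$$
If also $|\xi|\le k$, then $\Delta(z)=\mathbb E_z[\varepsilon-\log(1+\varepsilon)]$ satisfies
$$v-u-\Delta\lesssim k^{-6}e^{-k^2+k|\operatorname{Im}z|},\qquad\Delta\lesssim e^{-k^2+(\operatorname{Im}z)^2/2}.\tag{16}$$
Finally, $g(z)\lesssim e^{-k\operatorname{Im}z}$ for $1\le\operatorname{Im}z\le k/2$.

*Proof.* On $|\operatorname{Im}z|=2k$ we have $|v|\le Ce^{k^2}$. The bound on $v$ follows from the Poisson integral majorant for $\log|v|$ in the strips between these lines and the real axis.

By (5), the numbers $(q-q_0)(y)/(y!\,\bar q(y))$ are the Taylor coefficients of $e^{z^2/4}v(z)$ in the variable $z^2/4$. The Cauchy and Stirling formulas give, for $y\ge1$,
$$|\varepsilon(y)|\le C\oint_{|z|=t_y}|v(z)|\,e^{-(\operatorname{Im}z)^2/2}\,|dz|.\tag{17}$$
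The arcs with $|\operatorname{Im}z|>2k$ contribute $O(e^{-0.9k^2})$. On the other arcs use the evenness of $v$, its bound, and $-k^2+kt-t^2/2=-k^2/2-(t-k)^2/2$. This proves the bound on $\varepsilon$ for $t_y\ge s_0/2$. For smaller $t_y$ it is trivial, since $k^3\le C_0s_0$.

In (6), the exponential factor is at most $e^{-cs_0^2\min(\tau,1)}$. Replacing $z$ by $ze^{-\tau/2}$ enlarges the bound on $v$ by at most $e^{Cs_0\min(\tau,1)/k}$. The integral is therefore $\lesssim s_0^{-2}e^{-k^2+k|\operatorname{Im}z|}$, and $s_0^{-2}\le Ck^{-6}$. With (7), this gives the first part of (16).

The second part follows from (2) and the bound $0\le\varepsilon-\log(1+\varepsilon)\le C\varepsilon^2$ for $t_y\in[a,b]$. The other counts contribute $O(e^{-cd(s_0)^2})$.

For $g$, let $t=\operatorname{Im}z$ and split the last integral in (11) into three ranges:

- For $\omega\le t/2$, the contribution is $\lesssim e^{-k^2+kt}\le e^{-kt}$.
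- For $t/2\le\omega\le k+t/2$, the integrand is $\lesssim e^{-kt-(\omega-k)^2}$.
- For larger $\omega$, the integrand is at most $Ce^{-\omega t+t^2/4}$, and the contribution is at most $Ce^{-kt-t^2/4}$. ∎

Now set
$$W_k(\zeta)=-e^{k^2-ik^2\zeta}\times\begin{cases}u(z)g(z)^2,&-\frac25\le\operatorname{Im}\zeta\le\frac12,\\ v(z),&-2\le\operatorname{Im}\zeta<-\frac25.\end{cases}$$
The first formula is analytic, because the double zeros of $u$ cancel the poles of $g^2$. By (13) and Lemma 4, the two formulas differ by $O(k^{-6})$ on compact subsets of $-\frac12<\operatorname{Im}\zeta<0$. On the real axis, (13) gives
$$e^{i\theta}=e^{ik^2\xi}\,W_k/|W_k|,\qquad e^{k^2}\rho^2u=2|W_k|(1-\cos\theta),\tag{18}$$
the first identity holding wherever $W_k\neq0$.

**Proposition 1.** Along any sequence of admissible pairs with $k\to\infty$, a subsequence of $W_k$ converges locally uniformly to a function $W$ analytic in $-2<\operatorname{Im}\zeta<\frac12$. The input interval may vary along the sequence.

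(a) If $|v|\ge ce^{-k^2}$ at some point $s_0+O(k)$, then $W\not\equiv0$.

(b) If $W\not\equiv0$, then $W$ continues across $\operatorname{Im}\zeta=-2$ and has modulus one on that line. The function
$$\Phi(\xi)=\int_{-2}^0\log|W(\xi+it)|\,dt$$
is convex and piecewise linear, and its slopes are odd multiples of $\pi$. It has a corner at $\xi$ exactly when $W$ has a zero with real part $\xi$, and in that case there is such a zero with $-\frac74\le\operatorname{Im}\zeta\le\frac14$.

(c) Let $\ell(\xi)$ be $\Lambda|\xi|$ or $\pm\Lambda\xi$. If $e^{k^2}|v(s_0+k\xi)|\le e^{\ell(\xi)+o(1)}$ locally uniformly, then $\Phi\le\ell+C$.

*Proof.* The second formula for $W_k$ is $\lesssim1$ by (15). The first is $\lesssim1$ on the sides $\operatorname{Im}\zeta=\pm\frac12$ of the rectangle $|\xi|\le k$, $|\operatorname{Im}\zeta|\le\frac12$, by Lemma 4 and (13). On the short sides, (11) and (13) bound its logarithm by $Ck^2+2\log^+(1/|\operatorname{Im}z|)$. Seen from $|\xi|\le k/2$, the Poisson kernel of those sides is $O(e^{-ck})$. Hence $W_k\lesssim1$ for $|\xi|\le k/2$, and Montel's theorem gives $W$.

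(a) Suppose that $W\equiv0$. By (18), $e^{k^2}u\to0$ for bounded real $\xi$. By (17) and dominated convergence, $e^{k^2/2}\varepsilon\to0$ there as well, because the integral concentrates at $|\operatorname{Im}\zeta|=1$. Hence $e^{k^2}\Delta\to0$. Then (16) gives $e^{k^2}v\to0$, a contradiction.

(b) The functions $Q_k=e^{k^2}ugg^*$ are analytic and satisfy $Q_k^2=W_kW_k^*$ near the real axis. By (3), they are nonnegative on it. Along a subsequence they converge on $|\operatorname{Im}\zeta|<\frac12$ to a function $Q$ with $Q^2=WW^*$, and $Q=|W|$ on $\mathbb R$.

On compact subsets of $0<\operatorname{Im}\zeta<\frac12$, the three estimates at the end of the proof of Lemma 4 give
$$g(z)e^{-ik^2\zeta}=-\frac1{\sqrt\pi}\int_{|\omega-k|\le\log k}e^{-(\omega-k)^2}\,W_k(\zeta-2i\omega/k)\,d\omega+O(k^{-6}).\tag{19}$$
The right side tends to $-W(\zeta-2i)$. Also $W_k=Q_k\,(-g/g^*)\,e^{-ik^2\zeta}$, and $g^*\to-1$ there. We obtain the functional equation
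$$W(\zeta)=-Q(\zeta)\,W(\zeta-2i).\tag{20}$$
The quotient $W/Q$ is meromorphic, with modulus one on $\mathbb R$. This gives the continuation, and shows that $W(\xi)/W(\xi-2i)\le0$ for real $\xi$.

Between the real parts of zeros, the Cauchy–Riemann equations give
$$\Phi'(\xi)=\arg W(\xi)-\arg W(\xi-2i),$$
with the argument continued along the vertical segment. This is an odd multiple of $\pi$. The function $\Phi$ is continuous, and by the argument principle each zero with $-2<\operatorname{Im}\zeta\le0$ makes $\Phi'$ jump upward.

Squaring (20) gives $W(\zeta)=W^*(\zeta)W(\zeta-2i)^2$. So a zero above the real axis comes with a zero below it that has the same real part. A zero at a height $t\in(-2,-\frac74)$ comes with a zero at height $t+2$.

(c) The phase $k^2\xi$ in (18) rotates rapidly, and $v\ge u-O(k^{-6}e^{-k^2})$ by (16). Hence $4|W(\xi)|\le e^{\ell(\xi)}$ on $\mathbb R$. Since $W\lesssim1$ and $|W|=1$ on the lower edge, the Poisson majorant gives $\log|W(\xi+it)|\le(1+t/2)\ell(\xi)+C$. Now integrate over $t$. ∎

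### C. The Local Frequency

Put $w=\frac23(\log^+(1/|v|))^{3/2}$ on $(a,b)$, and $w=0$ elsewhere. For $\Lambda\in\{1,2\pi\}$ define $k_\Lambda\ge0$ by
$$\tfrac23k_\Lambda(s)^3=\min_t\,\{w(t)+\Lambda|s-t|\}.\tag{21}$$
The right side is $\Lambda$-Lipschitz and at most $\Lambda d(s)$. By Lemma 2(b), it tends to infinity with $d(s)$, uniformly in the input interval.

Since $(1-t)_+^{2/3}\ge1-t$ for $t\geq 0$, the pair $(s,k_\Lambda(s))$ is admissible. Proposition 1(c) applies to it with $\ell=\Lambda|\xi|$. By convexity, the slopes of $\Phi$ then lie in $[-\Lambda,\Lambda]$.

**Proposition 2.** Write $k(s)=k_{2\pi}(s)$. At large depth, $k(s)\asymp d(s)^{1/3}$, and
$$|v(s)|\le Ce^{-cd(s)^{2/3}},\qquad|\varepsilon(y)|\le Ce^{-cd(t_y)^{2/3}}.\tag{22}$$
Along any sequence of pairs $(s,k(s))$ with $d(s)\to\infty$, every limit $W$ is nonzero, and the slopes of $\Phi$ belong to $\{-\pi,\pi\}$.

*Proof. Step 1: deep minimizers.* Let $t$ attain the minimum in (21). Then $|v(t)|=e^{-k_\Lambda(t)^2}$. So if $d(t)\to\infty$, the limits centered at $t$ are nonzero.

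For $\Lambda=1$ this is impossible, because $[-1,1]$ contains no odd multiple of $\pi$.

For $\Lambda=2\pi$, suppose that $(s-t)/k(t)\to+\infty$. Minimality gives $w(t')\ge w(t)+2\pi(t'-t)$ for all $t'\le s$. Proposition 1(c) then gives $\Phi(\xi)\le-2\pi\xi+C$ on all of $\mathbb R$. A convex function with this bound has slope $-2\pi$, which is again impossible. The case $s<t$ is symmetric.

Hence there is an absolute $d_1$ with two properties. For $\Lambda=1$, no minimizer has depth above $d_1$. For $\Lambda=2\pi$, a minimizer of depth above $d_1$ satisfies $|s-t|\le Ck(t)$. The first property gives $\frac23k_1^3\ge d-d_1$. Together with (15), this proves (22) and $k\asymp d^{1/3}$. In particular, the hypothesis of Lemma 2(c) always holds.

*Step 2: the slope at an endpoint.* We claim that, for an absolute $d_2$ and all $L\ge4d_2$, each endpoint has a point $t$ within distance $d_2$ of it such that
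$$w(t)<2\pi\,(d(t)-d_1).\tag{23}$$

Suppose not. Then there is a sequence of intervals, with lengths tending to infinity, in which
$$|v|\le\exp\big(-(3\pi(d-d_1))^{2/3}\big)$$
near one endpoint, at all depths from $d_1$ up to a bound that tends to infinity. Fix a large $L$, and shorten each interval to length $L$ while keeping that endpoint. By Lemma 2(c), for a small absolute $\eta$, the same bound holds for the shortened problems at depths in $[\eta L/2,3\eta L]$, up to a factor $2$.

By Lemma 2(d), it also holds for a limit problem of length $L$. This problem is either Gaussian, or Poisson with a dark current that does not depend on $L$.

In the limit problem take $s_0$ at a depth $d\in[\eta L,2\eta L]$, and let $k^3=3\pi(d-d_1)$. This pair is admissible. By (12) and the first bound in (15), whose proof is unchanged for Gaussian noise,
$$\int K(t-s_0)e^{i\omega(t-s_0)}\nu(dt)=O(e^{-ck^2})\qquad(|\omega|\le0.99k).$$
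The function
$$\varphi(t)=\big((1.01\pi)^2-t^2\big)\frac{\cos^2(t/2)}{(\pi^2-t^2)^2}$$
is integrable and has spectrum in $[-1,1]$. Its integral is positive, because $\int\cos^2(t/2)(\pi^2-t^2)^{-1}dt=0$.

Therefore $K(t-s_0)\varphi(0.99k(t-s_0))$ has integral $O(e^{-ck^2})$ against $\nu$, and integral at least $c/k$ against the reference density. Since $\varphi\le0$ outside $[-1.01\pi,1.01\pi]$, there is an atom within $1.021\pi/k$ of $s_0$.

Now $k/2\pi\sim2^{1/3}c_*d^{1/3}$. So this range of depths contains at least $1.2\int_{\eta L}^{2\eta L}c_*t^{1/3}dt$ atoms. For large $L$ this contradicts Lemma 3, and the claim follows.

*Step 3.* Let $d(s)\ge d_2$ and $\Lambda=2\pi$. The two points given by (23) do better in (21) than any point of depth at most $d_1$. So the minimizer $t$ has depth above $d_1$, and Step 1 gives $|s-t|\le Ck(s)$. Also $|v(t)|=e^{-k(t)^2}\ge e^{-k(s)^2}$. By Proposition 1(a), every limit is nonzero. The only odd multiples of $\pi$ in $[-2\pi,2\pi]$ are $\pm\pi$. ∎

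From now on, the scale attached to a point $s$ is $k=k(s)$. Call $s$ *regular* if, for $|\xi|\le2$, the first formula for $W_k$ has no zero with $|\operatorname{Im}\zeta|\le0.45$ and the second has none with $-1.9\le\operatorname{Im}\zeta\le-0.1$. Otherwise call $s$ *singular*.

At regular points of large depth, Proposition 2 and Hurwitz's theorem show that a branch of $\log W_k$ is uniformly bounded on
$$\mathcal B=\{|\xi|\le1,\ -\tfrac74\le\operatorname{Im}\zeta\le\tfrac13\}.$$
Define
$$\mathcal Tf(\zeta)=f(\zeta-2i)-\tfrac12\big(f(\zeta)-f^*(\zeta)\big).$$
By (20), every limit satisfies $\mathcal T\log W=-i\Phi'(0)$. Hence $\mathcal T\log W_k(i/4)=i\sigma\pi+o(1)$ with $\sigma=\pm1$. We call $\sigma$ the *type* of $s$.

By Proposition 2, each $\Phi$ has at most one corner, at which its slope passes from $-\pi$ to $\pi$. Proposition 1(b), Hurwitz's theorem and compactness give two facts at large depth:

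- Regular points within distance $k$ of each other have the same type.
- If $s$ is singular, then all points at distance between $5k$ and $20k$ from $s$ are regular. They have type $+1$ on the left of $s$ and type $-1$ on the right.

Thus the type can change only from $+1$ to $-1$, and it does so across every singular point. Consequently, for a large absolute $d_3$, there is a point $s_*$ in $\mathcal I=[a+d_3,b-d_3]$ with the following property, where $k_*=k(s_*)$. Points of $\mathcal I$ to the left of $s_*-5k_*$ are regular of type $+1$, and points to the right of $s_*+5k_*$ are regular of type $-1$. For now, $s_*$ may be an endpoint of $\mathcal I$.

### D. Comparison With an Explicit Phase

For $\sigma=\pm1$ and real parameters $\chi,\phi$, let
$$\Theta(z)=2\pi\sigma\,n(\sigma(z-\chi))+\phi,\qquad\kappa=\Theta'.$$
Near a point $s$ at which $\sigma(s-\chi)$ is large, define $\Psi$ by
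$$\Psi(z-2i\kappa(z))=\Theta(z)-i\kappa(z)^2+\tfrac i2\log(1-2i\kappa'(z))+\sigma\pi.$$
With $z=s+k\zeta$, we call $M(\zeta)=i\Psi(z)+k^2-ik^2\zeta$ a *model* of type $\sigma$.

**Lemma 5.** We have $\operatorname{Im}\Psi(s)=\kappa(s)^2+o(1)$. If $\kappa(s)=k+O(1/k)$, then the following hold on bounded sets of $\zeta$ as $k\to\infty$.

(a) $M-i\Theta(s)$ is bounded, $\mathcal TM=i\sigma\pi+o(1)$, and $\frac12(M-M^*)=i(\Theta(z)-k^2\zeta)+O(k^{-6})$.

(b) With $e^M$ in place of $W_k$, the right side of (19) equals $e^{(M-M^*)/2}(1+O(k^{-6}))$.

(c) Change $(\chi,\phi)$ so that $\Theta(s)$ changes by $\delta_0$ and $k\kappa(s)$ changes by $\delta_1=O(1)$. Then $M$ changes by $i\delta_0+i\delta_1(\zeta+2i)+o(\delta_1)$, and $\chi$ changes by $O(k\delta_1)$.

*Proof.* See Appendix C. ∎

For a regular point $s$, let $\mathcal E(s)$ be the minimum of $\sup_{\mathcal B}|\log W_k-M|$ over models of the type of $s$ with $\kappa(s)\in[k/2,2k]$. Then $\mathcal E\le C$. Comparing real parts at $\zeta=0$ shows that a best model has $\kappa(s)=k+O(1/k)$.

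**Proposition 3.** There are absolute constants $R,C_1$ such that, if $d(s)$ is large and all points within $Rk$ of $s$ are regular, then
$$\mathcal E(s)\le\tfrac14\sup_{|t-s|\le Rk}\mathcal E(t)+C_1k^{-6}.$$

*Proof.* We use a blow-up argument of the kind familiar from elliptic regularity. If the claim fails, there is a sequence with $R\to\infty$ and $k\to\infty$ such that $\delta=\mathcal E(s)$ satisfies $\delta k^6\to\infty$ and $\mathcal E(t)\le4\delta$ for $|t-s|\le Rk$. Let $f=\log W_k-M$, where $M$ is a best model at $s$.

Best models on overlapping boxes differ by $O(\delta)$ on the overlap. Chaining boxes with Lemma 5(c) gives, on each bounded range of $\xi$,
$$|f|\le C\delta(1+|\xi|)^2\qquad\text{for }-\tfrac74+O(k^{-2})\le\operatorname{Im}\zeta\le\tfrac13-O(k^{-2}).$$
The $O(k^{-2})$ terms account for the variation of $k(t)$.

On the wider strip $-1.8\le\operatorname{Im}\zeta\le0.4$, the function $f$ is locally bounded. Since $\delta\ge k^{-6}$, the two-constants theorem extends the bound $f=O(\delta)$ to distance $k^{-1/2}$ beyond the narrower strip. Cauchy's estimate then gives $f'=O(\delta k^{1/2})$ up to half that distance.

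Let $\frac14\le\operatorname{Im}\zeta\le\frac13$. Over the range of integration in (19), $f$ varies by $O(\delta k^{-1/2}\log k)$. Lemma 5(b) therefore gives
$$g\,e^{-ik^2\zeta}=e^{(M-M^*)(\zeta)/2+f(\zeta-2i)}(1+o(\delta)).$$
On the other hand, (13) gives $W_k/W_k^*=(ge^{-ik^2\zeta})^2(1+O(k^{-6}))$. Hence $e^{2\mathcal Tf}=1+o(\delta)$. The model has the type of $s$, so $\mathcal Tf(i/4)\to0$. We conclude that
$$\mathcal Tf=o(\delta)\qquad\text{for }\tfrac14\le\operatorname{Im}\zeta\le\tfrac13,\tag{24}$$
locally uniformly in $\xi$.

The two formulas for $W_k$ differ by $o(\delta)$. So a subsequence of $f/\delta$ converges in the open strip to an analytic function $F$ of quadratic growth, with $\mathcal TF=0$.

Put $\gamma=(F-F^*)/2$. The relation $\gamma(\zeta)=F(\zeta-2i)$ and the symmetry $\gamma^*=-\gamma$ extend $\gamma$ to $|\operatorname{Im}\zeta|<\frac73$. They also give
$$\gamma(\zeta+2i)+\gamma(\zeta-2i)=2\gamma(\zeta).$$
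An analytic $2i$-periodic function of polynomial growth is constant. Apply this first to $\gamma(\zeta+i)-\gamma(\zeta-i)$, and then to $\gamma$ minus a linear function. It follows that $\gamma$ is linear, so $F=i\delta_0+i\delta_1(\zeta+2i)$ with $\delta_0,\delta_1$ real.

At heights $\frac14$ and $\frac13$, (24) expresses the values of $f$ on the bottom and top edges of the strip through interior values. So $f/\delta\to F$ on those edges too, locally uniformly. By the two-constants theorem, the convergence is uniform on $\mathcal B$.

Lemma 5(c) now supplies a model within $o(\delta)$ of $\log W_k$ on $\mathcal B$. This contradicts $\mathcal E(s)=\delta$. ∎

### E. Locating and Counting the Points

*The central point.* Iterate Proposition 3. At each step, $k^{-6}$ changes by a factor less than $2$. The iteration continues until it reaches the neighborhood of $s_*$ or the ends of $\mathcal I$. Thus, for $s\in\mathcal I$ with $|s-s_*|>5k_*$,
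$$\mathcal E(s)\le Cd(s)^{-2}+Ce^{-c|s-s_*|/k(s)}.\tag{25}$$

Let $\chi(s)$ be the parameter of a best model at $s$. For nearby points of the same type, Lemma 5(c) gives
$$|\chi(s)-\chi(s')|\le Ck\,(\mathcal E(s)+\mathcal E(s'))\qquad(|s-s'|\le k).\tag{26}$$
On the left of $s_*$, we have $\chi=a+O(1)$ at depth $d_3$. Summing (26) with (25) gives $\chi=a+O(k_*)$ on the whole left part.

A best model has $\kappa(s)=k+O(1/k)$, and $\frac23\kappa(s)^3=\pi|s-\chi|+O(k)$. Therefore $\frac23k_*^3=\pi(s_*-a)+O(k_*)$, which is also true if the left part is empty. In the same way, $\frac23k_*^3=\pi(b-s_*)+O(k_*)$. Hence
$$s_*=a+D+O(D^{1/3}),\qquad k_*=2\pi n'(D)+O(D^{-1/3}).\tag{27}$$

*The phase.* We treat the left half; the right half is analogous. Put $d=s-a$, $\epsilon=e^{-c(D-d)/D^{1/3}}$ and $\beta=a-\chi(a+D/2)$. By (25)–(27), $\beta=O(1)$, and
$$\chi(s)=a-\beta+O(1/d+k\epsilon)\qquad(d_3\le d\le D-CD^{1/3}).$$
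By (18), Lemma 5(a) and Cauchy's estimate, $\theta'(s)=\kappa(s)+O((\mathcal E(s)+k^{-6})/k)$ for the best model at $s$. In this range of $d$, therefore,
$$\theta'(s)=2\pi n'(d+\beta)+O(d^{-5/3}+\epsilon/k).\tag{28}$$

Next consider the central interval $|s-a-D|\le CD^{1/3}$, and use the coordinates centered at $s_*$. There $e^{2i\theta}=e^{2ik_*^2\xi}W_{k_*}/W_{k_*}^*$. All limits of $W_{k_*}$ are nonzero and analytic. So $W_{k_*}$ has boundedly many zeros near this segment, and the argument of $W_{k_*}/W_{k_*}^*$ has bounded variation on it. Thus $\theta(s)-k_*s$ varies by $O(1)$ over the central interval.

Integrating (28) and using (27), we obtain
$$\theta(s)=2\pi n(d+\beta)+\text{const}+O(d^{-2/3}+\epsilon)\qquad(d_3\le d\le D).\tag{29}$$

*Points of bounded depth.* Near an endpoint at position at least $2$, (2), (7) and Lemma 2(a) bound $u$ on a complex neighborhood of fixed width. By (18), $|u|\ge c$ at some point of bounded depth. Jensen's formula then bounds the number of atoms of bounded depth.

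If $a<2$, we use the argument of [5]. With $r=s^2/4$, (7) shows that $r\,\partial_r^2u$ is entire in $r$ and equals $-1$ at $r=0$. By Lemma 2(a), it is uniformly bounded on each fixed disc. Jensen's formula and Rolle's theorem again give $O(1)$ atoms.

*Dependence of $\beta$ on the endpoint.* Take two input intervals of length at least $L$, and measure depth from one endpoint of each. Suppose that $|u-\tilde u|\le Ce^{-cL^{2/3}}$ at depths in $[\eta L,2\eta L]$, where $\eta$ is a small absolute constant. We claim that
$$|\beta-\tilde\beta|\le C/L.\tag{30}$$

In this range the amplitude $e^{-k^2}|W_k|$ in (18) is at least $e^{-C(\eta L)^{2/3}}$, for both problems. At each atom of $\mu$ we have $u=0$. So by (18), $\theta-\tilde\theta$ is within $e^{-c'L^{2/3}}$ of $2\pi\mathbb Z$ there. By (28), $\theta-\tilde\theta$ changes by $o(1)$ between consecutive atoms, so the multiple of $2\pi$ is always the same.

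Then (29) shows that $n(d+\beta)-n(d+\tilde\beta)$ changes by $O(L^{-2/3})$ between the first and last of these atoms. That change has size $\asymp|\beta-\tilde\beta|L^{1/3}$, which proves (30).

By Lemma 2(c), (30) applies to any two intervals with a common endpoint. Define $\beta_-(\lambda)$ as the limit of the left offset as $b\to\infty$. Define $\beta_+(A+\lambda)$ as the right offset of $[0,b]$, or as $0$ if that interval is too short. These functions are bounded and differ from the actual offsets by $O(1/L)$. They may therefore replace $\beta$ in (28) and (29).

For fixed $L$ and $a\to\infty$, Lemma 2(d) shows that $u$ has the same limit whichever endpoint it is read from. By (30), the upper and lower limits of $\beta_-$ and $\beta_+$ at infinity are all within $C/L$ of each other. Letting $L\to\infty$ shows that the two functions have a common limit.

*End of the proof.* By (14), $\theta(s_j)=2\pi j+\text{const}$. So (29) and the bound on points of bounded depth give (9). They also give
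$$N=n(D+\beta_-)+n(D+\beta_+)+O(1),$$
and Taylor expansion yields (10). Finally, (14), (28) and $\rho(s_j)=1+O(d_j^{-2})$ give part (iii). Theorem 1 is proved. ∎

## V. Conclusion

When $\sqrt{A+\lambda}-\sqrt\lambda$ is large, the number of support points is given by (10), uniformly in the dark current. Beyond this one length, the channel parameters enter (10) only through one bounded offset at each endpoint. The same offsets govern the spacing and the probabilities of the individual points away from the endpoints and the center. It remains open to compute the offsets, to find the rate at which they converge, and to make the constants effective.

## Appendix A: Proof of Lemma 1

The first assertion is Stirling's formula. With $r=s^2/4$, the quantity $\log(p(y|t_y)/p(y|s))=y\log(y/r)-y+r$ lies between $(\sqrt y-\sqrt r)^2$ and $(y-r)^2/r$. This gives (4).

The series for $\psi'$ and $\psi''$ give
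$$\log\frac{q_0(y)}{\bar q(y)}=\int_0^\infty e^{-\tau y}h_0(\tau)\,d\tau,\qquad h_0(\tau)=\frac1{4\sinh^2(\tau/2)}-\frac1{2\tau\sinh(\tau/2)}.$$
Indeed, both sides have the same second derivative in $y$ and vanish at infinity. The function $h_0$ is bounded and integrable. Hence
$$(q_0/\bar q)^{\pm1}=1+\int_0^\infty e^{-\tau y}h_\pm(\tau)\,d\tau,\qquad h_\pm=\sum_{m\ge1}\frac{(\pm h_0)^{*m}}{m!}\in L^1\cap L^\infty,$$
where the powers are convolution powers. A Gamma integral shows that
$$\int_0^\infty p(y|s)\,e^{\tau/2-(e^\tau-1)s^2/4}\,ds=e^{-\tau y}\bar q(y).$$
So $\rho(z)=1+\int_0^\infty h_+(\tau)e^{\tau/2-(e^\tau-1)z^2/4}\,d\tau$ has the stated properties.

The duplication formula gives $\sum_yp(y|z)p(y|t)/\bar q(y)=K(z-t)+K(z+t)$, which proves (5). Equation (6) follows with $h=h_-$, because $p(y|z)e^{-\tau y}=e^{-(1-e^{-\tau})z^2/4}p(y|ze^{-\tau/2})$.

Finally, $\mathbb E_s\psi(Y+1)=\log r+E_1(r)$, since both sides have derivative $(1-e^{-r})/r$ and the same limit at $0$. Therefore
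$$\mathbb E_s[Y\psi(Y+1)-1]=r\log r+rE_1(r)-e^{-r}=r\log r-E_2(r),$$
which gives (7). ∎

## Appendix B: Proof of Lemma 2

(a) Suppose that a unit interval has mass $m>0$, and let $s$ be its leftmost atom. For $t\in[s,s+1]$ we have $D_{\rm KL}(p(\cdot|s)\|p(\cdot|t))\le1$. By convexity of relative entropy, $0=u(s)\ge\log(m/\sqrt{2\pi e})-1$. So $m\le C$, which gives the bounds on $\varepsilon$ and $v$.

For $s\in[a,b]$, (3), (7) and Jensen's inequality give $1\le\mathbb E_s(q/q_0)\le C\int K(s-t)\mu(dt)$. This forces mass at least $c$ within a fixed distance of $s$. The lower bound in (4) now gives the bound on $\log(1+\varepsilon)$.

For (b) and (c), let $\tilde\mu$ be either another optimal measure or $\rho\,ds$, with output $\tilde q$. In the second case take $\tilde u=-E_2(s^2/4)$. Put $l=\log(q/\tilde q)$, so that $u-\tilde u=\mathbb E_sl$.

Let $J$ be an interval. By (4), $\int_Jp(y|t)(\mu-\tilde\mu)(dt)$ differs from $\mathbf 1_J(t_y)(q-\tilde q)(y)$ by at most $Cq_0(y)e^{-\operatorname{dist}(t_y,\partial J)^2/8}$, where $\partial J$ is the boundary of $J$ in $[0,\infty)$. Hence
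$$\sum_{t_y\in J}(q-\tilde q)\,l\le\int_J(u-\tilde u)\,d(\mu-\tilde\mu)+C\sum_{m\in\partial J}\sum_yq_0\,|l|\,e^{-(t_y-m)^2/8}.\tag{31}$$

(b) Take $\tilde\mu=\rho\,ds$ and $J=[m_1,m_2]\subset[a,b]$, with $m_1$ so large that $\rho>0$ on $J$. By (3), the integral in (31) is at most $\int_JE_2(s^2/4)\,d\mu\le Ce^{-m_1^2/4}$. The left side is at least $c\sum_{t_y\in J}q_0l^2$, and the boundary terms are bounded. Thus $\sum_{t_y\in[a,b]}q_0l^2\le C$.

Let $s$ have large depth $d$. By averaging and the Cauchy–Schwarz inequality, we can choose $m_1$ and $m_2$ on the two sides of $s$, at distances between $d/3$ and $2d/3$, so that the boundary terms are $O(d^{-1/2})$. Then $\sum_{t_y\in J}q_0l^2\le Cd^{-1/2}$, and (4) and (5) give the claim.

(c) Let $J$ be the part of $[0,\infty)$ between the midpoint of $[a,b]$ and the common endpoint, together with everything beyond that endpoint. On $J$, both measures are carried by the intersection of the two input intervals. By (3), the integral in (31) is nonpositive. By hypothesis, the single boundary term is $O(e^{-cL^{2/3}})$.

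Since $(q-\tilde q)l\ge c(q-\tilde q)^2/q_0$, we obtain $\sum_{t_y\in J}(q-\tilde q)^2/q_0\le Ce^{-cL^{2/3}}$. Also $|l|\le C|q-\tilde q|/q_0$ for $t_y\in[a,b]$. Now apply (4), (5) and (7). The counts not covered by these two estimates contribute $O(e^{-cL})$.

(d) By (a), the translated measures have weak limit points, and the sums defining $u$ have uniformly small tails. So (3) passes to the limit.

If $a\to\infty$, Stirling's formula shows that $p(y|s)/q_0(y)-\phi_1(t_y-s)\to0$ for bounded $t_y-s$, where $\phi_1$ is the standard normal density. Thus $u_\infty=\phi_1*\log(\phi_1*\mu_\infty)$, and the limit of (3) is Smith's optimality condition [2].

In both cases the optimal input is unique, and (3) fixes the total mass. This identifies the limit. The Gaussian optimum is symmetric. ∎

## Appendix C: Proof of Lemma 5

Let $m=(3\pi\sigma(z-\chi)/2)^{1/3}$. Then
$$\kappa=m+\frac1{2m}+\frac{\pi^2}{6m^3},\qquad\kappa^{(j)}=O(k^{1-3j}),\qquad|\kappa'|\asymp k^{-2}.$$
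Also $(\kappa^5)''=5\pi^2/(2m)+O(m^{-3})$. Substitution gives
$$\tfrac23\kappa^3-\kappa-\tfrac2{15}(\kappa^5)''=\pi\sigma(z-\chi)+O(m^{-3}).\tag{32}$$
By Cauchy's estimate, (32) may be differentiated, with error $O(m^{-6})$.

Define $S$ by $S(z-2i\kappa(z))=\Theta(z)-i\kappa(z)^2$. Then $S'(z-2i\kappa(z))=\kappa(z)$, and Lagrange inversion gives
$$S=\Theta+\sum_{j\ge1}\frac{(2i)^j}{(j+1)!}(\kappa^{j+1})^{(j-1)}.$$
The $j$th term is $O(C^jk^{4-2j})$, and the terms with $j$ odd are imaginary on the real axis. As a function of the argument of $\Psi$, the logarithmic term in its definition equals $\kappa'+i(\kappa'^2+2\kappa\kappa'')+O(k^{-6})$. Therefore
$$\tfrac12(\Psi+\Psi^*)-\Theta=\sigma\pi-\tfrac23(\kappa^3)'+\kappa'+\tfrac2{15}(\kappa^5)'''+O(k^{-6}).$$
By (32), the right side is $O(k^{-6})$.

The same expansion gives $\Psi=\Theta+i\kappa^2+O(k^{-2})$. This proves the first assertion and the boundedness in (a). The defining relation for $\Psi$, together with $\kappa(z)=k+O(1/k)$, gives $\mathcal TM=i\sigma\pi+o(1)$.

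For (b), we apply Laplace's method to $-\pi^{-1/2}\int e^{-\omega^2+i\Psi(z-2i\omega)}d\omega$. The exponent $-\omega^2+iS(z-2i\omega)$ has a saddle at $\omega=\kappa(z)=k+O(1/k)$. Its value there is $i\Theta(z)$, and its second derivative is $-2/(1-2i\kappa'(z))$.

The Gaussian integral thus produces the factor $(1-2i\kappa'(z))^{1/2}$. This cancels the logarithmic term in $\Psi$, while $e^{i\sigma\pi}$ cancels the minus sign. The third derivative of $S$ and the first derivative of the amplitude are $O(k^{-5})$, and their first-order contributions are odd and vanish. The remaining relative error is $O(k^{-8})$. So the integral equals $e^{i\Theta(z)}(1+O(k^{-8}))$, and (b) follows from (a).

For (c), the expansion of $\Psi$ gives
$$\partial_\chi\big(\Psi(z)-\Theta(s)\big)=\kappa(s)-\Psi'(z)=-k\kappa'(s)(\zeta+2i)+O(k^{-3}).$$
On the other hand, $\partial_\chi(k\kappa(s))=-k\kappa'(s)$, which has modulus $\asymp1/k$. Integrating in $\chi$ proves (c). ∎
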